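# On the Levenberg–Marquardt method with a priori parameters under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Levenberg–Marquardt method with parameters $\alpha_k=\alpha_0r^k$, stopped by the discrepancy principle, for continuously differentiable operators satisfying only the tangential cone condition with constant $\eta$. If $\eta(1+\eta)/(1-\eta)<\sqrt r$ and the discrepancy constant exceeds an explicit bound, the method is a locally convergent regularization method with $O(1+|\log\delta|)$ steps. It can diverge if $\eta/(1-\eta)>\sqrt r$. Under an additional range condition and a stronger explicit bound on $\eta$, it is order optimal for Hölder source conditions with exponent $0<\nu<1/2$. The bounds on $\eta$ are asymptotically sharp as $r\to0$, and the rate for $\nu=1/2$ can fail for every $\eta>0$. Under Hanke's stronger cone condition we also characterize the a priori sequences that guarantee local convergence.

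**Mathematics Subject Classification** 65J15 · 65J20 · 47J06

## 1 Introduction

This paper deals with ill-posed operator equations
$$F(x)=y, \tag{1.1}$$
where $F:D(F)\subset X\to Y$ is a continuously Fréchet differentiable map between real Hilbert spaces. Let $x^\dagger$ be a solution. It has to be approximated from data $y^\delta$ with
$$\|y^\delta-y\|\le\delta. \tag{1.2}$$
Starting from $x_0^\delta=x_0$, the Levenberg–Marquardt method computes
$$x_{k+1}^\delta=x_k^\delta-\big(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\big)^{-1}F'(x_k^\delta)^*\big(F(x_k^\delta)-y^\delta\big). \tag{1.3}$$
Given $\tau>1$, the discrepancy principle stops it at the first index $k_\delta$ with
$$\|F(x_{k_\delta}^\delta)-y^\delta\|\le\tau\delta. \tag{1.4}$$

The standard assumption in iterative regularization is the tangential cone condition [6],
$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad 0\le\eta<1. \tag{1.5}$$
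Hanke [3] proved convergence of (1.3) with adaptively chosen $\alpha_k$ under the locally stronger condition
$$\|F(z)-F(x)-F'(x)(z-x)\|\le K\|z-x\|\,\|F(z)-F(x)\|. \tag{1.6}$$
Under (1.5), convergence is known for adaptive parameters [13] and for a sufficiently large constant parameter [1]. Optimal rates for adaptive choices were obtained in [4, 11] under stronger assumptions.

The a priori choice
$$\alpha_k=\alpha_0r^k,\qquad \alpha_0>0,\quad 0<r<1, \tag{1.7}$$
needs only one linear system per step. Jin [9] analyzed it under the factorization
$$F'(x)=Q(x,z)F'(z),\qquad \|I-Q(x,z)\|\le K_0\|x-z\|. \tag{1.8}$$
He proved local convergence and $k_\delta=O(1+|\log\delta|)$. He also obtained the rate $O(\delta^{2\nu/(1+2\nu)})$ when
$$x_0-x^\dagger=(F'(x^\dagger)^*F'(x^\dagger))^\nu\omega \tag{1.9}$$
with $0<\nu\le1/2$ and $K_0\|\omega\|$ small. Rates for more general sequences are given in [7, 10]. Clason and Nhu [2], who treat non-smooth operators, replaced the Lipschitz bound in (1.8) by smallness of $\|I-Q\|$. They obtained convergence, as well as noise-free estimates for $\nu<1/2$.

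All convergence results for (1.3), (1.7) on general ill-posed problems that we know retain such a factorization. It forces the derivatives to share one null space, which the cone conditions do not. For instance, $F(x_1,x_2)=x_1/(1+x_2)$ satisfies (1.6) near the origin, while $\mathcal N(F'(x))$ varies with $x$. A priori parameters have been treated under cone conditions for the iteratively regularized Gauss–Newton method [8], but there the penalty is anchored at $x_0$.

We will show that (1.5) alone gives local convergence and the logarithmic step count, provided $\eta$ is below an explicit bound depending on $r$ and $\tau$ is above an explicit bound depending on $\eta$. For every $r$, the bound on $\eta$ is within a factor $1.21$ of the best possible one. With a range condition and a smaller $\eta$ we obtain optimal rates for $\nu<1/2$. Under (1.6) we determine all admissible a priori sequences.

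Section 2 contains the statements, and Sect. 3 collects some preliminary estimates. Convergence is proved in Sects. 4 and 5, and the rates in Sects. 6 and 7. Section 8 gives the counterexamples, and Sect. 9 treats general sequences.

## 2 Main results

Let $B_\rho(x^\dagger)$ be the open ball of radius $\rho$ about $x^\dagger$. With the same scaling as in [9], we assume
$$B_\rho(x^\dagger)\subset D(F),\qquad F\in C^1(B_\rho(x^\dagger)),\qquad \|F'(x^\dagger)\|\le\alpha_0^{1/2}. \tag{2.1}$$
For $\eta$ as in (1.5) we put
$$q:=\frac{\eta}{1-\eta},\qquad \Lambda:=1+2q=\frac{1+\eta}{1-\eta},\qquad \theta:=\eta\Lambda=(1+\eta)q.$$

**Theorem 1** *Let $F$ satisfy (2.1) and (1.5) on $B_\rho(x^\dagger)$, let $\{\alpha_k\}$ be given by (1.7), and suppose that*
$$\theta<\sqrt r,\qquad \tau^2>1+\theta^2(\tau+2)^2. \tag{2.2}$$
*There is $\varepsilon_0>0$, depending only on $\eta,r,\tau$, with the following property. If $\|x_0-x^\dagger\|\le\varepsilon_0\rho$, then the method (1.3), (1.4) is well-defined,*
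$$k_\delta=O(1+|\log\delta|),$$
*and $x_{k_\delta}^\delta$ converges to a solution $x_*$ of (1.1) as $\delta\to0$. Moreover, $x_*=x^\dagger$ if*
$$x_0-x^\dagger\in\mathcal N(F'(x^\dagger))^\perp\quad\text{and}\quad\mathcal N(F'(x^\dagger))\subset\mathcal N(F'(x))\ \text{ on }B_\rho(x^\dagger). \tag{2.3}$$

For the rates we use the range condition
$$\|F'(x)v\|\le M\|F'(x^\dagger)v\|,\qquad x\in B_\rho(x^\dagger),\ v\in X, \tag{2.4}$$
where $M$ may be large.

**Theorem 2** *In addition to the conditions of Theorem 1, assume (2.4). Let $0<\nu<1/2$ and*
$$\Gamma\big(q\Lambda r^{-\nu-1/2}+4q(1+q)\big)<1,\qquad \Gamma:=\Big(\frac{1-r}{1-r^{1-2\nu}}\Big)^{1/2}. \tag{2.5}$$
*There are $\varepsilon_1,C>0$, depending only on $\eta,r,\tau,\nu,M$, such that (1.9) and $\|x_0-x^\dagger\|\le\varepsilon_1\rho$ imply*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}.$$

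Since $\Gamma^2\le1/(1-2\nu)$, condition (2.5) holds whenever $\eta\le\frac18\sqrt{1-2\nu}\,r^{\nu+1/2}$. The next result shows that restrictions of this kind are necessary.

**Theorem 3** *Let $\{\alpha_k\}$ be given by (1.7), and let $\tau>1$, $0<\eta<1$, $0\le\nu\le1/2$. Suppose that*
$$q>r^{\nu+1/2}\qquad\text{or}\qquad\nu=1/2.$$
*Then there is $F:\ell^2\to\ell^2$, with $x^\dagger=0$, $y=0$ and $F'(0)$ compact and injective, that satisfies (2.1), (1.5) and (2.4) with $M=2$ for every $\rho$, and has the following property. There are initial guesses of the form (1.9) with arbitrarily small $\|\omega\|$, and noise levels $\delta_n\to0$, such that for the data $y^{\delta_n}=y$*
$$\delta_n^{-2\nu/(1+2\nu)}\,\|x_{k_{\delta_n}}^{\delta_n}-x^\dagger\|\to\infty.$$
*In particular, for $q>\sqrt r$ the errors can be unbounded.*

Finally we consider arbitrary positive sequences. We write $\sigma_k:=\sum_{j=0}^k\alpha_j^{-1}$ and use the condition, familiar from the linear theory [5],
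$$\sigma_k\to\infty,\qquad \alpha_{k+1}^{-1}\le c\,\sigma_k\quad\text{for some $c\ge1$ and all }k. \tag{2.6}$$

**Theorem 4** *Let $\tau>1$.*

(a) *Let $F$ satisfy (2.1) and (1.6) on $B_\rho(x^\dagger)$, and let (2.6) hold. If $(K+1/\rho)\|x_0-x^\dagger\|$ is below a positive bound depending only on $\tau$ and $c$, then the method is well-defined and $x_{k_\delta}^\delta$ converges to a solution as $\delta\to0$. Under (2.3) the limit is $x^\dagger$.*

(b) *If (2.6) fails, there is a compact injective linear $F$ satisfying (2.1) for which the conclusion of (a) fails for initial guesses arbitrarily close to $x^\dagger$.*

Condition (1.8) implies (2.4) and, on small balls, both (1.6) and (1.5) with arbitrarily small $\eta$. So, apart from the size of the admissible neighborhood, Theorems 1 and 2 contain [9, Theorem 1] for all $r$, all $\tau>1$ and all $\nu<1/2$. By Theorem 3, the case $\nu=1/2$ of that theorem does not extend to our hypotheses.

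Let $\eta_1$ and $\eta_2$ solve $\theta=\sqrt r$ and $q=\sqrt r$ respectively. The critical cone constant for convergence lies between them, and
$$\frac{\eta_2}{\eta_1}=\frac{1+\eta_1}{1+\eta_1^2}\le\frac{1+\sqrt2}{2}.$$
For $r=2/3$, a value used in the experiments of [9], it lies between $0.372$ and $0.450$. We do not determine its exact value for fixed $r$. For fixed $0\le\nu<1/2$, Theorems 1–3 show that the critical constant is $(1+o(1))r^{\nu+1/2}$ as $r\to0$, where $\nu=0$ stands for convergence without a rate.

Given $\theta<1$, the condition on $\tau$ holds for all large $\tau$. For small $\eta$ it reads $\tau>1+O(\eta^2)$; for example, $\tau=1.1$ satisfies it when $\eta\le0.1$.

Under (1.8), an extension to general sequences was announced without proof in a footnote of [9]. Convergence for such sequences without source conditions was later posed as an open problem in [10], for a class of methods containing (1.3). Theorem 4 settles this question for (1.3).

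Throughout we write $A:=F'(x^\dagger)$, $\mathcal A:=A^*A$, $\mathcal B:=AA^*$, $t_k:=\alpha_k^{-1}$, and
$$e_k:=x_k^\delta-x^\dagger,\qquad h_k:=x_{k+1}^\delta-x_k^\delta,\qquad T_k:=F'(x_k^\delta),$$
$$a_k:=F(x_k^\delta)-y^\delta,\qquad s_k:=a_k+T_kh_k,\qquad u_k:=\|F(x_k^\delta)-y\|.$$
We allow $\delta=0$. In that case the iteration is not stopped, $k_\delta:=\infty$, and the iterates are denoted by $x_k$. The notation $\Phi\lesssim\Psi$ means $\Phi\le C\Psi$, where $C$ depends only on the parameters listed in the theorem being proved.

The proofs of Theorems 1 and 2 have three main steps.

- Applied at distant points of the ball, (1.5) compares any two derivatives up to a term proportional to the difference of the residuals.
- This controls $\|e_k\|^2+u_k^2/\alpha_k$, without requiring the error itself to decrease.
- A weighted $\ell^2$ estimate for the linear iteration then gives the rates.

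## 3 Preliminary estimates

In this section $F$ satisfies (2.1) and (1.5) on $B_\rho(x^\dagger)$. Then
$$(1-\eta)\|F(z)-F(x)\|\le\|F'(x)(z-x)\|\le(1+\eta)\|F(z)-F(x)\|. \tag{3.1}$$
An inequality resembling (3.2) below is used as a hypothesis in [12]. Here it is a consequence of (1.5).

**Lemma 1** *Let $x,z,\hat x\in B_{\rho/2}(x^\dagger)$ with $F(\hat x)=y$, and let $v\in X$. Then*
$$\|F'(x)v-F'(z)v\|\le2q\|F'(z)v\|+\frac{4\eta}\rho\|F(x)-F(z)\|\,\|v\| \tag{3.2}$$
*and*
$$\|F(z)-y\|\le\Lambda\|F'(x)(z-\hat x)\|+\frac{4\theta}\rho\|z-\hat x\|\big(\|F(x)-y\|+\|F(z)-y\|\big). \tag{3.3}$$

*Proof* By homogeneity we may take $\|v\|=\rho/2$. Put $w:=F(z+v)-F(z)$. Then $\|w-F'(z)v\|\le\eta\|w\|\le q\|F'(z)v\|$. We apply (1.5) with base point $x$ to $z+v$ and to $z$, and subtract:
$$\|w-F'(x)v\|\le\eta\|F(z+v)-F(x)\|+\eta\|F(z)-F(x)\|\le\eta\|w\|+2\eta\|F(z)-F(x)\|.$$
Adding the two estimates gives (3.2).

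Now let $e:=z-\hat x$ and $z_t:=\hat x+te$ for $0\le t\le1$. Using (3.1) twice with base point $\hat x$ gives $\|F(z_t)-y\|\le\Lambda\|F(z)-y\|$. Hence, by (3.2),
$$\|F'(z_t)e\|\le\Lambda\|F'(x)e\|+\frac{4\eta}\rho\|e\|\big(\|F(x)-y\|+\Lambda\|F(z)-y\|\big).$$
Since $F(z)-y=\int_0^1F'(z_t)e\,dt$, we obtain (3.3). □

From (1.3) we have $s_k=\alpha_k(\alpha_kI+T_kT_k^*)^{-1}a_k$ and
$$h_k=-t_kT_k^*s_k,\qquad \|s_k\|\le\|a_k\|,\qquad \|h_k\|\le\tfrac12t_k^{1/2}\|a_k\|. \tag{3.4}$$
The next estimate is standard; compare [13, Lemma 2.3].

**Lemma 2** *Let $x_k^\delta,\hat x\in B_\rho(x^\dagger)$ with $F(\hat x)=y$, and put $d_k:=a_k-T_k(x_k^\delta-\hat x)$. Then $\|d_k\|\le\eta u_k+\delta$ and*
$$\alpha_k\big(\|x_{k+1}^\delta-\hat x\|^2-\|x_k^\delta-\hat x\|^2\big)\le\|d_k\|^2-\|s_k\|^2-\|T_k(x_{k+1}^\delta-\hat x)\|^2. \tag{3.5}$$

*Proof* The bound on $d_k$ follows from (1.2) and (1.5). Put $m:=T_k(x_{k+1}^\delta-\hat x)$, so that $d_k=s_k-m$. By (3.4), the left side of (3.5) equals $-2(s_k,m)-\alpha_k\|h_k\|^2$. The right side equals $-2(s_k,m)$. □

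## 4 Justification of the method

We assume the conditions of Theorem 1. By (2.2),
$$\gamma:=\frac{1+\theta^2(\tau+2)^2}{\tau^2}<1.$$
Fix $\varepsilon>0$ with $6\varepsilon<\min\{r-\theta^2,1-\gamma\}$, and let $B:=B_{\varepsilon\rho/8}(x^\dagger)$.

**Lemma 3** *Let $\hat x\in B$ solve (1.1), and put $V_k:=\|x_k^\delta-\hat x\|^2+t_ku_k^2$. Let $N<n$ and $x_N^\delta,\dots,x_n^\delta\in B$. If $\delta>0$, assume also that $\|a_k\|>\tau\delta$ for $N\le k<n$. Then*
$$V_n+t_n\delta^2\lesssim V_N.$$

*Proof* Put $D_k:=\|x_k^\delta-\hat x\|^2$ and $v_k:=u_k/\Lambda$, so that $\eta u_k=\theta v_k$. For $N\le k<n$, (3.3) gives
$$v_{k+1}\le\|T_k(x_{k+1}^\delta-\hat x)\|+\varepsilon(v_k+v_{k+1}).$$
Hence $\|T_k(x_{k+1}^\delta-\hat x)\|^2\ge v_{k+1}^2-2\varepsilon v_{k+1}(v_k+v_{k+1})$, and Lemma 2 yields
$$\alpha_k(D_{k+1}-D_k)+v_{k+1}^2+\|s_k\|^2\le(\theta v_k+\delta)^2+3\varepsilon(v_k^2+v_{k+1}^2). \tag{4.1}$$
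We use this inequality in two ways.

First choose $\theta_1$ with $\theta^2<\theta_1^2<r-6\varepsilon$. Then $(\theta v_k+\delta)^2\le\theta_1^2v_k^2+C\delta^2$. The quantity $W_k:=D_k+r(1-3\varepsilon)t_kv_k^2$ is comparable to $V_k$. Since $rt_{k+1}=t_k$, (4.1) gives
$$W_{k+1}+(r-6\varepsilon-\theta_1^2)\,t_kv_k^2\le W_k+Ct_k\delta^2. \tag{4.2}$$
Summing, we obtain
$$V_k\lesssim V_N+t_k\delta^2,\qquad N\le k\le n. \tag{4.3}$$
It remains to prove $t_n\delta^2\lesssim V_N$ when $\delta>0$.

For $N\le k\le n-2$, (1.5) gives $\tau\delta<\|a_{k+1}\|\le\|s_k\|+\theta(v_k+v_{k+1})$. With $p:=(\tau+1)/(\tau+2)$, the Cauchy–Schwarz inequality and convexity imply
$$(\theta v_k+\delta)^2\le\Big(\frac{\|s_k\|}\tau+\frac{\theta(\tau+2)}\tau\big(pv_k+(1-p)v_{k+1}\big)\Big)^2\le\gamma\big(\|s_k\|^2+pv_k^2+(1-p)v_{k+1}^2\big).$$
Set $b:=1-\gamma(1-p)-3\varepsilon$ and $b':=\gamma p+3\varepsilon$. Then $b-b'=1-\gamma-6\varepsilon>0$, and (4.1) gives
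$$\alpha_kD_{k+1}+bv_{k+1}^2\le\alpha_kD_k+b'v_k^2.$$
Thus $\Psi_k:=r^{-1}\alpha_kD_k+bv_k^2$, which is comparable to $\alpha_kV_k$, satisfies
$$\Psi_{k+1}\le\beta\Psi_k\quad(N\le k\le n-2),\qquad\beta:=\max\{r,b'/b\}<1. \tag{4.4}$$

For $N\le k<n$ we have $u_k>(\tau-1)\delta$. In particular, $t_N\delta^2\lesssim V_N$ and $\delta^2\lesssim\Psi_{n-1}$. Let $l\ge N$ be the first index with $t_l\delta^2\ge V_N$. Either $l=N$ or $t_{l-1}\delta^2<V_N$, and in both cases $t_l\delta^2\lesssim V_N$. This settles the case $n\le l$.

If $n>l$, then (4.3) gives $\Psi_l\lesssim\delta^2$, and (4.4) gives
$$\delta^2\lesssim\Psi_{n-1}\lesssim\beta^{n-1-l}\delta^2.$$
Hence $n-l\lesssim1$, and again $t_n\delta^2\lesssim V_N$. □

**Proposition 1** *If $\|e_0\|/\rho$ is sufficiently small, then all iterates up to $k_\delta$ lie in $B_{\varepsilon\rho/16}(x^\dagger)$ and satisfy*
$$\|e_k\|^2+t_ku_k^2\lesssim\|e_0\|^2. \tag{4.5}$$
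*For $\delta>0$ we have $k_\delta=O(1+|\log\delta|)$. For $\delta=0$, the sequence $\{\|e_k\|\}$ converges and $\sum_kt_ku_k^2<\infty$.*

*Proof* Take $\hat x=x^\dagger$. By (2.1) and (3.1), $V_0\lesssim\|e_0\|^2$. Suppose that $x_0^\delta,\dots,x_n^\delta$ lie in the stated ball and that the iteration has stopped at none of them. Lemma 3 gives $V_n\lesssim\|e_0\|^2$. Also $\|a_n\|\le\tau u_n/(\tau-1)$, so (3.4) gives $\|e_{n+1}\|\lesssim\|e_0\|$, with a constant independent of $n$. If $\|e_0\|/\rho$ is small, $x_{n+1}^\delta$ therefore lies in the same ball.

By induction and Lemma 3, we obtain (4.5) and $t_n\delta^2\lesssim\|e_0\|^2$ for $1\le n\le k_\delta$. The latter bounds $k_\delta$ by (1.7). For $\delta=0$, (4.2) shows that $W_k$ decreases and $\sum t_ku_k^2<\infty$. Hence $\|e_k\|$ converges. □

## 5 Proof of Theorem 1

We treat the noise-free iteration by the argument of Hanke, Neubauer and Scherzer [6].

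**Lemma 4** *Let (2.1) and (1.5) hold, let $\delta=0$, and let $\{\alpha_k\}$ be any positive sequence with $\sum t_k=\infty$. If $\sup_k\|e_k\|<\rho$, $\{\|e_k\|\}$ converges and $\sum t_ku_k^2<\infty$, then $x_k$ converges to a solution of (1.1).*

*Proof* For $j<n$, choose $l\in\{j,\dots,n\}$ with minimal $u_l$. For $j\le i\le n$, (3.1) gives
$$\|T_ie_l\|\le\|T_i(x_l-x_i)\|+\|T_ie_i\|\le(1+\eta)(u_l+2u_i)\le6u_i.$$
So $|(h_i,e_l)|\le6t_iu_i^2$ by (3.4). For $k\in\{j,n\}$ it follows that
$$\|x_k-x_l\|^2=\|e_k\|^2-\|e_l\|^2-2(x_k-x_l,e_l)\le\|e_k\|^2-\|e_l\|^2+12\sum_{i\ge j}t_iu_i^2.$$
The right side tends to zero as $j\to\infty$, so $\{x_k\}$ is a Cauchy sequence. Its limit is a solution because $\liminf u_k=0$. □

*Proof of Theorem 1* By Proposition 1 and Lemma 4, the method is well-defined, $k_\delta$ obeys the stated bound, and $x_k\to x_*$ for some solution $x_*\in B$. Moreover,
$$V_N^*:=\|x_N-x_*\|^2+t_N\|F(x_N)-y\|^2\to0\qquad(N\to\infty).$$

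Since $F\in C^1$, each iterate depends continuously on the data. Let $\delta_n\to0$. Passing to subsequences, it suffices to treat two cases.

If $k_{\delta_n}=k$ for all $n$, then $x_k^{\delta_n}\to x_k$ and $F(x_k)=y$. The noise-free iteration is then stationary from $k$ on, so $x_k=x_*$.

If $k_{\delta_n}\to\infty$, then Lemma 3 with $\hat x=x_*$ gives, for each fixed $N$,
$$\limsup_{n\to\infty}\|x_{k_{\delta_n}}^{\delta_n}-x_*\|^2\lesssim V_N^*.$$
Letting $N\to\infty$ proves convergence.

Under (2.3), every increment lies in $\mathcal N(A)^\perp$ by (3.4), and hence so does $x_*-x^\dagger$. By (3.1), $A(x_*-x^\dagger)=0$. Therefore $x_*=x^\dagger$. □

## 6 A weighted inequality

Let (1.7) hold and let $0<\nu<1/2$. Put
$$P_{j,k}(\mu):=\prod_{i=j}^k(1+t_i\mu)^{-1},$$
with empty products equal to one. For fixed $n\ge1$ and a sequence $f_0,\dots,f_{n-1}$ of vectors or numbers, write
$$[f_k]:=\Big(\sum_{k=0}^{n-1}t_k^{1+2\nu}\|f_k\|^2\Big)^{1/2}.$$

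**Lemma 5** *For all $g_0,\dots,g_{n-1}\in Y$,*
$$\Big[\sum_{j=0}^kt_jP_{j,k}(\mathcal B)\mathcal Bg_j\Big]\le\Gamma\,[g_k].$$

*Proof* By the spectral theorem we may replace $\mathcal B$ by a number $\mu\ge0$ and take the $g_j$ to be scalars. We apply Schur's test to
$$K_{kj}:=t_j\mu P_{j,k}=P_{j+1,k}-P_{j,k}.$$
Telescoping gives
$$\sum_{k\ge j}t_kK_{kj}=t_j\sum_{k\ge j}(P_{j,k-1}-P_{j,k})\le t_j. \tag{6.1}$$
For $0\le i\le k$, put $\xi:=\mu\sigma_{k-i}$. Since $\sigma_k\ge r^{-i}\sigma_{k-i}$,
$$\sum_{j=0}^{k-i}K_{kj}=P_{k-i+1,k}\,(1-P_{0,k-i})\le\frac{\min\{1,\xi\}}{1+\xi(r^{-i}-1)}\le r^i.$$
Summation by parts yields
$$\sum_{j=0}^kK_{kj}r^{-2\nu(k-j)}\le1+\sum_{i\ge1}r^i\big(r^{-2\nu i}-r^{-2\nu(i-1)}\big)=\Gamma^2.$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_jK_{kj}g_j\Big|^2\le\Gamma^2t_k^{-2\nu}\sum_jK_{kj}t_j^{2\nu}|g_j|^2.$$
Multiplying by $t_k^{1+2\nu}$, summing over $k$ and using (6.1) completes the proof. □

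## 7 Proof of Theorem 2

We may assume $\omega\ne0$. Put $U_k:=\|Ae_k\|$. By (3.1), $U_k$ is comparable to $u_k$ and $\eta u_k\le qU_k$. We first show that
$$U_n\lesssim\alpha_n^{\nu+1/2}\|\omega\|+\delta,\qquad0\le n\le k_\delta. \tag{7.1}$$
By (2.1), $U_0\le\alpha_0^{\nu+1/2}\|\omega\|$, so let $n\ge1$.

By (3.2) and (4.5), there is a number $\epsilon\lesssim\|e_0\|/\rho$ such that, for $k<n$ and $v\in X$,
$$\|(T_k-A)v\|\le2q\|Av\|+\epsilon\alpha_k^{1/2}\|v\|,\qquad\|(T_k-A)e_{k+1}\|\le2qU_{k+1}+\epsilon U_k. \tag{7.2}$$
Apply the Hahn–Banach theorem to the functional $(Av,v)\mapsto(s_k,(T_k-A)v)$, defined on a subspace of $Y\times X$. The first inequality in (7.2) gives a decomposition
$$(T_k-A)^*s_k=A^*p_k+z_k,\qquad\|p_k\|\le2q\|s_k\|,\qquad\|z_k\|\le\epsilon\alpha_k^{1/2}\|s_k\|. \tag{7.3}$$
By (2.4) we also have
$$|(z_k,v)|\le(M+1+2q)\|s_k\|\,\|Av\|. \tag{7.4}$$

Put $g_k:=Ae_{k+1}-s_k-p_k$. With $d_k$ as in Lemma 2 for $\hat x=x^\dagger$, we have $s_k=T_ke_{k+1}+d_k$. Hence
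$$\|Ae_{k+1}-s_k\|\le2qU_{k+1}+(q+\epsilon)U_k+\delta.$$
Since $\|p_k\|\le2q(U_{k+1}+\|Ae_{k+1}-s_k\|)$, it follows that
$$\|g_k\|\le\Lambda(q+\epsilon)U_k+4q(1+q)U_{k+1}+\Lambda\delta. \tag{7.5}$$

By (3.4) and (7.3), $(I+t_k\mathcal A)e_{k+1}=e_k+t_kA^*g_k-t_kz_k$. Therefore
$$Ae_{k+1}=AP_{0,k}(\mathcal A)e_0+\sum_{j=0}^kt_jP_{j,k}(\mathcal B)\mathcal Bg_j-\sum_{j=0}^kt_jAP_{j,k}(\mathcal A)z_j. \tag{7.6}$$
Let $Z:=[U_{k+1}]$ and $H:=\|\omega\|+\delta t_n^{\nu+1/2}$. Shifting the index and using $\|s_k\|\le\|a_k\|\lesssim U_k+\delta$, we find
$$[U_k]\le r^{-\nu-1/2}Z+\|\omega\|,\qquad[\delta]\lesssim H,\qquad[s_k]\lesssim Z+H.$$

We estimate the three terms of (7.6) in the norm $[\,\cdot\,]$. The first is $\lesssim\|\omega\|$ by (1.9), because
$$\sup_{\mu\ge0}\sum_k\frac{(t_k\mu)^{1+2\nu}}{(1+t_k\mu)^2}\lesssim1.$$
The second is covered by Lemma 5 and (7.5). For the third, we use $\|AP_{j,k}(\mathcal A)\|\le\alpha_k^{1/2}$ with (7.3), and $\|\mathcal BP_{j,k}(\mathcal B)\|\le\alpha_k$ with (7.4). This gives
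$$t_j\|AP_{j,k}(\mathcal A)z_j\|\lesssim\min\{\epsilon r^{(k-j)/2},r^{k-j}\}\,\|s_j\|.$$
By Young's convolution inequality, the third term is $\lesssim\kappa(\epsilon)[s_k]$, where
$$\kappa(\epsilon):=\sum_{i\ge0}\min\{\epsilon r^{-\nu i},r^{(1/2-\nu)i}\}.$$
Since $\nu<1/2$, dominated convergence gives $\kappa(\epsilon)\to0$ as $\epsilon\to0$.

Altogether,
$$Z\le\Big(\Gamma\big(\Lambda(q+\epsilon)r^{-\nu-1/2}+4q(1+q)\big)+C\kappa(\epsilon)\Big)Z+CH.$$
By (2.5), the coefficient of $Z$ is bounded by a constant less than one when $\varepsilon_1$ is small. Thus $Z\lesssim H$, which proves (7.1).

Now put $\mu:=(\delta/\|\omega\|)^{2/(1+2\nu)}$. The assertion of the theorem is $\|e_{k_\delta}\|\lesssim\mu^\nu\|\omega\|$. Let $N$ be the first index with $\alpha_N\le\mu$, and let $n:=\min\{N,k_\delta\}$. Then $U_n\lesssim\delta$, by (7.1) if $n=N$ and by (1.4) if $n=k_\delta$. For $j<n$, (7.1) gives $\|s_j\|\lesssim\alpha_j^{\nu+1/2}\|\omega\|$.

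Let $\Pi$ be the spectral projection of $\mathcal A$ for $[0,\mu]$. By (2.4), $\|\Pi T_j^*\|\le M\sqrt\mu$. Hence (3.4) yields
$$\|\Pi e_n\|\lesssim\mu^\nu\|\omega\|+\sqrt\mu\,\|\omega\|\sum_{j<n}\alpha_j^{\nu-1/2}\lesssim\mu^\nu\|\omega\|.$$
Also $\|(I-\Pi)e_n\|\le U_n/\sqrt\mu\lesssim\mu^\nu\|\omega\|$. This finishes the proof if $n=k_\delta$.

Otherwise $n=N<k_\delta$, and $V_N=\|e_N\|^2+t_Nu_N^2\lesssim\mu^{2\nu}\|\omega\|^2$. Here we use $\alpha_N>r\mu$ if $N\ge1$, and $V_0\lesssim\|e_0\|^2$ if $N=0$. Lemma 3 gives $\|e_{k_\delta}\|^2\lesssim V_N$, as required. □

## 8 Proof of Theorem 3

A logarithmic cut-off lets us prescribe derivatives at finitely many points with an arbitrarily small loss in the cone constant.

**Lemma 6** *Let $0<\eta'<\eta<1$. Let $\xi_0,\dots,\xi_{m-1}$ be distinct points of an open set $O\subset\mathbb R^d$, and let $E_0,\dots,E_{m-1}$ be matrices with $\|E_k\|\le\eta'$. There is a smooth map $G:\mathbb R^d\to\mathbb R^d$ satisfying (1.5) everywhere, such that $G-\mathrm{id}$ has compact support in $O$ and*
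$$\|G'\|\le2,\qquad G(\xi_k)=\xi_k,\qquad G'(\xi_k)=I+E_k.$$

*Proof* Put $\epsilon:=(\eta-\eta')/5$. Choose $R>0$ so that the closed balls of radius $R$ about the $\xi_k$ are disjoint and contained in $O$. Since $\int_0^Rdt/t=\infty$, there is a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ near $0$, $\chi=0$ on $[R,\infty)$ and $|t\chi'(t)|\le\epsilon$. Define
$$\phi(\xi):=\chi(\|\xi\|)\xi,\qquad G(\xi):=\xi+\sum_kE_k\phi(\xi-\xi_k).$$
Then $\|\phi'(\xi)-\chi(\|\xi\|)I\|\le\epsilon$, and all assertions other than (1.5) follow.

For $0\le s\le t$ we have $s(\chi(s)-\chi(t))\le\epsilon(t-s)$. With $v:=\xi'-\xi$, this gives
$$\big\|\phi(\xi')-\phi(\xi)-\min\{\chi(\|\xi\|),\chi(\|\xi'\|)\}\,v\big\|\le\epsilon\|v\|.$$
Let $E$ be the matrix belonging to the ball that contains $\xi$, with $E=0$ if there is no such ball. At most two balls contain $\xi$ or $\xi'$. Hence there are $0\le t'\le t\le1$ with
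$$\|G'(\xi)v-(I+tE)v\|\le\epsilon\|v\|,\qquad\|G(\xi')-G(\xi)-(I+t'E)v\|\le2\epsilon\|v\|.$$
So (1.5) follows from
$$(1-t')\eta'+3\epsilon\le\eta(1-t'\eta'-2\epsilon).$$
This holds because $\eta(1-t'\eta')-(1-t')\eta'\ge\eta-\eta'=5\epsilon$. □

Put $\lambda:=2\nu/(1+2\nu)$. We call a nonnegative sequence $\{\zeta_k\}$ *rapidly decaying* if $\zeta_k^{1/k}\to0$.

**Lemma 7** *Assume the hypotheses of Theorem 3. Let $0<\epsilon\le1$ and let $\{\zeta_k\}$ be rapidly decaying. There are a positive definite diagonal matrix $A$, a map $G$ as in Lemma 6, a vector $\omega$, a number $\delta>0$ and integers $1\le m\le m'$ with the following properties.*

(i) *The numbers $\|A\|$, $\|\omega\|$ and $\delta$ are at most $\epsilon$, and $F:=G\circ A$ satisfies $F(0)=0$, $F'(0)=A$.*

(ii) *For the iterates $x_k$ with data $0$ and $x_0=A^{2\nu}\omega$, the sequence $\varrho_k:=\|F(x_k)\|$ is nonincreasing and rapidly decaying, and $\varrho_0\le\epsilon$.*

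(iii) *$\varrho_{m-1}>\tau\delta>\varrho_{m'}+\zeta_{m'}$, and $\|x_k\|\ge\delta^\lambda/\epsilon$ for $m\le k\le m'$.*

*Proof* We will choose matrices with $\|E_k\|\le\eta'<\eta$ and $E_k=0$ for $k\ge m$, and define
$$x_{k+1}=x_k-(\alpha_kI+T_k^*T_k)^{-1}T_k^*Ax_k,\qquad T_k:=(I+E_k)A. \tag{8.1}$$
Write $\varrho_k:=\|Ax_k\|$. For $k\ge m$ we have $Ax_{k+1}=\alpha_k(\alpha_kI+A^2)^{-1}Ax_k$. So $\varrho_k$ is nonincreasing from $m$ on and decays rapidly.

If $\varrho_0>\dots>\varrho_m$, we can apply Lemma 6 with $\xi_k=Ax_k$ and $O=\{\xi:\|\xi\|>\varrho_m\}$. Then $F(x_k)=Ax_k$ and $F'(x_k)=T_k$ for all $k$, so (8.1) is the Levenberg–Marquardt iteration for $F$. Also $F=A$ near $0$. It therefore suffices to arrange this strict decrease, the bounds in (i), and (iii).

*Case 1: $q>r^{\nu+1/2}$.* Choose $\eta'<\min\{\eta,1/2\}$ with $q':=\eta'/(1-\eta')>r^{\nu+1/2}$. Choose $0<a\le\epsilon$ such that $\eta'(1-\eta')a^2$ is none of the $\alpha_k$. For large $m$, set
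$$b:=\alpha_{m-1}^{1/2},\qquad A:=\operatorname{diag}(a,b),\qquad\omega:=(\epsilon,0).$$

For $k<m-1$ take $E_k=-\eta'I$. In these steps the second coordinate stays zero, and the first is multiplied by
$$\frac{\alpha_k-\eta'(1-\eta')a^2}{\alpha_k+(1-\eta')^2a^2}.$$
These factors are nonzero, have modulus less than one, and tend to $-q'$. Thus $\varrho:=\varrho_{m-1}$ satisfies $\varrho^{1/m}\to q'$ as $m\to\infty$.

Take $E_{m-1}(v_1,v_2):=(0,\eta'v_1)$. Write $Ax_{m-1}=(\pm\varrho,0)$ and $A(x_m-x_{m-1})=(P,Z)$. Then $(P,Z)$ minimizes
$$(\pm\varrho+P)^2+(\eta'P+Z)^2+(b/a)^2P^2+Z^2.$$
With $D:=1+\eta'^2/2+b^2/a^2$, we obtain
$$Ax_m=\pm\frac\varrho D\Big(D-1,\frac{\eta'}2\Big).$$
For large $m$ this gives $\varrho_m\le\varrho/2$ and $\|x_m\|\ge\eta'\varrho/(4b)$. Put $m':=m$ and $\tau\delta:=3\varrho/4$. As $m\to\infty$, we have $b\to0$, $\delta\to0$, $\zeta_m/\varrho\to0$ and
$$\delta^{-\lambda}\|x_m\|\ge\frac{\eta'}4\big(\varrho\,\alpha_{m-1}^{-\nu-1/2}\big)^{1/(1+2\nu)}\to\infty.$$
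So a sufficiently large $m$ meets all requirements.

*Case 2: $\nu=1/2$.* Put $\eta':=\eta/2$, choose $j$ with $\alpha_j\le\epsilon^2$, and let $m:=j+d$ with $d$ to be fixed. On a space with orthonormal basis $f_j,\dots,f_{m-1},f$, define
$$Af_k:=\alpha_k^{1/2}f_k,\qquad Af:=bf,\qquad\omega:=\epsilon d^{-1/2}\sum_{k=j}^{m-1}f_k.$$
Let $E_kv:=\eta'(v,f)f_k$ for $j\le k<m$, and $E_k:=0$ otherwise.

The first $m$ steps of (8.1) depend continuously on $b\ge0$. At $b=0$ we have $T_k=A$ and $\varrho_0>\dots>\varrho_m>0$, so the strict decrease persists for small $b$. Also at $b=0$, the linearized residual $s_k=Ax_{k+1}$ is orthogonal to $f$, and
$$t_k(s_k,f_k)=\epsilon d^{-1/2}P_{0,k}(\alpha_k)\ge\epsilon d^{-1/2}e^{-1/(1-r)},\qquad j\le k<m.$$
For general $b$, (3.4) gives $(x_{k+1}-x_k,f)=-bt_k(s_k,f+E_kf)$. Consequently, as $b\to0$,
$$(x_m,f)=-b(W+o(1)),\qquad W\ge\eta'\epsilon\sqrt d\,e^{-1/(1-r)},$$
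where $W$ does not depend on $b$. Fix $d$ so large that $W\ge8/\epsilon^2$.

For small $b>0$, let $m'\ge m$ be the largest index with $b^2\sigma_{m'}\le1/2$. Then $m'\to\infty$ and $\alpha_{m'}=O(b^2)$ as $b\to0$. For $m\le k\le m'$ and small $b$,
$$\|x_k\|\ge|(x_k,f)|\ge e^{-1/2}|(x_m,f)|\ge bW/2.$$
The part of $Ax_k$ orthogonal to $f$ is bounded for $k\ge m$ by $\varrho_0P_{m,k-1}(\alpha_{m-1})$. This sequence is rapidly decaying and independent of $b$. Hence $\varrho_{m'}+\zeta_{m'}\le b^2(W+o(1))$.

Put $\tau\delta:=2b^2W$. Then $\|x_k\|/\sqrt\delta\ge\sqrt{W/8}\ge1/\epsilon$ for $m\le k\le m'$, and the remaining requirements hold for small $b$. □

*Proof of Theorem 3* We apply Lemma 7 repeatedly to obtain maps $F_1,F_2,\dots$. At stage $n$, let $\zeta^{(n)}$ be the sum of the residual sequences $\varrho^{(i)}$ for $i<n$. Choose
$$\epsilon_n\le2^{-n}\min\{1,\alpha_0^{1/2},\Delta_1,\dots,\Delta_{n-1}\},\qquad\Delta_i:=\tau\delta_i-\varrho^{(i)}_{m_i'}-\zeta^{(i)}_{m_i'}>0.$$

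Let $F$ and $\omega$ be the direct sums of the $F_n$ and of the $\omega_n$. Since $\|F_n'\|\le2\epsilon_n\to0$ uniformly, $F$ is continuously Fréchet differentiable, and $F'(0)$ is compact and injective with norm at most $\alpha_0^{1/2}$. Conditions (1.5) and (2.4), with $M=2$, hold in each block and hence for the sum.

The iteration (1.3) decouples into the blocks. Before step $m_n$, the residual of block $n$ alone exceeds $\tau\delta_n$. At step $m_n'$, the total residual is at most
$$\zeta^{(n)}_{m_n'}+\varrho^{(n)}_{m_n'}+\sum_{i>n}\epsilon_i\le\tau\delta_n.$$
Therefore $m_n\le k_{\delta_n}\le m_n'$, and the error is at least $\delta_n^\lambda/\epsilon_n$.

For large $n$ this argument remains valid if finitely many $\omega_i$ are replaced by zero. So $\|\omega\|$ can be made arbitrarily small without changing $F$. □

## 9 Proof of Theorem 4

(a) Let $0<\epsilon\le1/2$ be a small number, to be fixed in terms of $\tau$ and $c$. Let $B$ be the ball about $x^\dagger$ of radius $\min\{\rho,\epsilon/(4K)\}$. On $B$, (1.5) holds with $\eta=\epsilon$. Put $S_k:=t_0+\sum_{j<k}t_j$, so that $t_k\le cS_k$. For a solution $\hat x\in B$, define
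$$V_k:=\|x_k^\delta-\hat x\|^2+bS_k\|a_k\|^2,\qquad b:=(1-\tau^{-2})/2.$$

Consider a step for which
$$x_k^\delta,x_{k+1}^\delta\in B,\qquad8K^2\|a_k\|^2\le\alpha_k, \tag{9.1}$$
and put $w:=\|T_kh_k\|$. By (3.4), (1.6) and (3.1),
$$\|a_k\|^2=\|s_k\|^2+2\alpha_k\|h_k\|^2+w^2,\qquad\|a_{k+1}-s_k\|\le2K\|h_k\|w\le\epsilon w.$$
This yields a quantitative form of the residual monotonicity in [9, Lemma 10]:
$$\|a_{k+1}\|^2\le\|s_k\|^2+16K^2\|s_k\|^2\|h_k\|^2+\big(\tfrac14+\epsilon^2\big)w^2\le\|a_k\|^2-\tfrac12w^2. \tag{9.2}$$

Suppose in addition that $\|a_{k+1}\|\ge\tau\delta$. Since $\|a_k\|\le\|a_{k+1}\|+2w$, we have
$$\|d_k\|\le\tau^{-1}\|a_{k+1}\|+2\epsilon(\|a_{k+1}\|+w),\qquad\|s_k\|\ge\|a_{k+1}\|-\epsilon w.$$
Hence, with an absolute constant $C_0$,
$$\|d_k\|^2-\|s_k\|^2\le-2b\|a_{k+1}\|^2+C_0\epsilon(\|a_{k+1}\|^2+w^2).$$
Combining this with (3.5) and (9.2) gives
$$V_{k+1}-V_k\le-t_k(b-C_0\epsilon)\|a_{k+1}\|^2-t_k\Big(\frac b{2c}-C_0\epsilon\Big)w^2.$$
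We fix $\epsilon$ with $C_0\epsilon\le b/(4c)$ and obtain
$$t_k\|a_k\|^2\lesssim V_k-V_{k+1}. \tag{9.3}$$

Take $\hat x=x^\dagger$ and assume $k_\delta>0$. Then $V_0\lesssim\|e_0\|^2$ by (2.1). By (3.4), $\|h_k\|^2\le t_k\|a_k\|^2\lesssim V_k$. So $V_k\le V_0$ implies (9.1) when $(K+1/\rho)\|e_0\|$ is small. By induction, $V_k\le V_0$ and (9.1) hold for all $k<k_\delta$. In particular $S_k\delta^2\lesssim\|e_0\|^2$ for these $k$, so $k_\delta$ is finite when $\delta>0$.

For any solution $\hat x\in B$ and $N<k_\delta<\infty$, (3.4) and (9.3) now give
$$\|x_{k_\delta}^\delta-\hat x\|^2\lesssim V_{k_\delta-1}\le V_N. \tag{9.4}$$

For $\delta=0$, (9.3) gives $\sum t_ku_k^2<\infty$, and $u_k$ is nonincreasing by (9.2). Thus $u_k\to0$. The bound $(S_k-S_N)u_k^2\le\sum_{j\ge N}t_ju_j^2$ then shows that $S_ku_k^2\to0$. Since $V_k$ decreases, $\|e_k\|$ converges. By Lemma 4, applied on $B$, $x_k$ converges to a solution $x_*\in B$.

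For $\hat x=x_*$, the noise-free $V_N$ tends to zero. The proof of Theorem 1 now applies, with (9.4) in place of Lemma 3.

(b) We take $x^\dagger=y=0$ and a positive diagonal operator $F$ on $\ell^2$. We use
$$e^{-\mu\sigma_k}\le P_{0,k}(\mu)\le(1+\mu\sigma_k)^{-1}.$$
If $\{\sigma_k\}$ is bounded, take any such $F$ that is compact, injective and satisfies (2.1). Let $x_0$ be an eigenvector and $y^\delta=0$. The residuals stay bounded away from zero, so for small $\delta$ the iteration never stops.

Otherwise there are $k_1<k_2<\cdots$ with $\sigma_{k_n+1}\ge16^n\sigma_{k_n}$. On an orthonormal basis $\{f_n,f_n'\}_{n\ge1}$, define
$$Ff_n:=\sigma_{k_n}^{-1/2}f_n,\qquad Ff_n':=\sigma_{k_n+1}^{-1/2}f_n'.$$
This operator is compact and injective and satisfies (2.1). For arbitrary $\epsilon>0$, put
$$x_0:=\epsilon\sum_n2^{-n}f_n,\qquad\delta_n:=\frac{\epsilon\,2^{-n}}{3\tau\,\sigma_{k_n}^{1/2}},\qquad y^{\delta_n}:=\delta_nf_n'.$$
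For $k\le k_n+1$, the $f_n$-component of the residual is at least $3\tau\delta_n/e>\tau\delta_n$. For $k\ge k_n+2$,
$$(x_k^{\delta_n},f_n')\ge\tfrac12\delta_n\sigma_{k_n+1}^{1/2}\ge\frac{\epsilon\,2^n}{6\tau}.$$
So the method either does not stop or returns an error of at least $\epsilon2^n/(6\tau)$, although $\delta_n\to0$. □
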